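# The Group Gaussian Mirror Controls the FDR for Every Response Law, up to a Sharp Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Chen and Fu proved that their Group Gaussian Mirror (GGM) asymptotically controls the false discovery rate (FDR) in a grouped linear model with Gaussian noise, provided that the mirror statistics are weakly dependent and the number of discoveries is at least proportional to the number of null groups. We show that the same procedure needs neither a response model nor any assumption on its discoveries. For Gaussian features with unknown, well-conditioned covariance, in the proportional regime, its FDR is at most $q+Cp^{-c}$ uniformly over **all** conditional laws of the response. Here $q$ is the target level and $p$ is the number of groups. The response may be nonlinear, discrete, heavy-tailed or serially dependent. A parallel bound holds for fixed well-conditioned designs under a linear model with spherical noise. The group size $m$ may grow: uniform control holds when $m=o(\log p)$, while for $m$ any positive multiple of $\log p$ the FDR can be arbitrarily close to one.

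## 1 Introduction

FDR control [4] is a standard requirement when many candidate features are screened at once. Knockoff filters [2, 5, 8] meet it by building synthetic controls for all features jointly. Mirror methods [7, 17] ask only that each null statistic be symmetric. Han, Chen and Fu [15] extended the Gaussian mirror to features represented by blocks of $m$ columns.

Their main result (Theorem 1 and Proposition 2 of [15]) gives null symmetry and $\limsup\mathrm{FDR}\le q$ when $y=X\beta+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I)$. The FDR proof adds two hypotheses. The null tail counts must have variance $O(p_0^\alpha)$ with $\alpha<2$, where $p_0$ is the number of null groups. The procedure must also make at least $cp_0$ discoveries with probability tending to one, which excludes sparse problems. For nonlinear responses they propose a neural variant and leave its FDR control open.

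We prove that the least-squares procedure is itself model-agnostic. It suffices that one of two models is correct: a linear model for the response given the features, or a Gaussian linear model for the null features given the relevant ones. The analyst need not know which one holds, or any of its parameters.

We make three contributions.

1. We bound the FDR of the unmodified GGM under either model, with no condition on the signals or on the discoveries (Theorem 1 and Corollary 1).
2. We show that $m=o(\log p)$ is the exact range of group sizes for such a guarantee (Theorem 2).
3. We extend the guarantee to the two-stage high-dimensional procedure, with no mixing condition on the response (Theorem 3).

All proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $P_B$ is the projection onto the column space of $B$. The sets of null and relevant groups are $\mathcal S_0$ and $\mathcal S_1$. For a selected set $\widehat{\mathcal S}$, we write $\mathrm{FDP}=|\widehat{\mathcal S}\cap\mathcal S_0|/(|\widehat{\mathcal S}|\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. The level $q\in(0,1)$ is fixed.

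## 2 Background

### 2.1 Group Gaussian Mirror

The design $X\in\mathbb R^{n\times d}$ contains $p$ disjoint tested blocks $X_1,\dots,X_p\in\mathbb R^{n\times m}$. In [15], $d=pm$; we also allow untested columns. Assume $\nu=n-d\ge m$. Nothing is selected if $X$ is rank deficient. Otherwise put $\Omega=(X^\top X)^{-1}$, draw independent standard Gaussian matrices $Z_j\in\mathbb R^{n\times m}$, and set

$$Q_j=(I-P_X)Z_j,\qquad \widetilde Z_j=Q_j(Q_j^\top Q_j)^{-1/2},\qquad G_j=\Omega_{jj}^{-1/2},\qquad X_j^\pm=X_j\pm\widetilde Z_jG_j .$$

Regressing $y$ on $[X_{-j},X_j^+,X_j^-]$ gives $\widehat\beta_j^\pm$ and the statistic

$$M_j=\operatorname{sign}\langle\widehat\beta_j^+,\widehat\beta_j^-\rangle\,\big(\|\widehat\beta_j^+\|+\|\widehat\beta_j^-\|\big).$$

For $t>0$ let $R^\pm(t)=\#\{j:\pm M_j\ge t\}$ and $D(t)=qR^+(t)-R^-(t)$. Say that $t$ *passes* if $D(t)\ge1$, which is equivalent to $(1+R^-(t))/(R^+(t)\vee1)\le q$. The procedure selects every $j$ with $M_j\ge t$ for some passing $t$.

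Since $\widetilde Z_j^\top X=0$, we have $\widehat\beta_j^\pm=(a_j\pm b_j)/2$, where $a_j$ is the $j$th block of the least-squares estimator and $b_j=G_j^{-1}\widetilde Z_j^\top y$. Hence

$$M_j=\mathcal M(a_j,b_j),\qquad \mathcal M(a,b)=\operatorname{sign}(\|a\|-\|b\|)\,N(a,b),\qquad N(a,b)=\tfrac12\big(\|a+b\|+\|a-b\|\big).$$

The function $N$ is a norm, is even in each argument, and satisfies $\max(\|a\|,\|b\|)\le N\le(\|a\|^2+\|b\|^2)^{1/2}$. Each $\widetilde Z_j$ is a uniform orthonormal frame in the residual space. Therefore, given $(X,y)$,

$$b_j=\|(I-P_X)y\|\,\Omega_{jj}^{1/2}\omega_j, \tag{1}$$

where the $\omega_j$ are independent copies of the first $m$ coordinates of a uniform unit vector in $\mathbb R^\nu$.

### 2.2 Earlier Guarantees

The FDR proofs in [7, 15, 17] rest on a law of large numbers for null tail counts, which gives no information when few statistics exceed the threshold. The related theory of approximate knockoffs in [12] assumes a diverging number of strong signals. For $m=1$, $M_j$ is the least-squares one-at-a-time knockoff statistic of Guan, Ren and Apley [14], who study the Gaussian linear model. Zhang [18] shows that marginal symmetry alone can leave the FDR near one.

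Other procedures give exact control. These include group knockoffs [8], conditional calibration [13], and the conditional knockoffs of Huang and Janson [16]. The last is the closest model-free result: for an unrestricted unknown Gaussian covariance it allows any response and requires $n>2d$. Our results concern the mirror itself and include $d<n<2d$.

## 3 Guarantees without a Response Model

### 3.1 Block-Level Null Symmetry

We assume one of the following.

**Model L (linear response).** $y=X\beta+\varepsilon$, the law of $\varepsilon$ given $X$ is rotation invariant, and $\mathcal S_0=\{j:\beta_j=0\}$.

**Model F (Gaussian null features).** The columns split as $X=[X_{\rm r},X_0]$, with the relevant groups in $X_{\rm r}$ and the null groups among the $d_0$ columns of $X_0$. For some fixed $\Gamma$ and $\Sigma_0\succ0$,

$$X_0=X_{\rm r}\Gamma+E\,\Sigma_0^{1/2},$$

where $E$ is a standard Gaussian matrix independent of $(X_{\rm r},y)$. The joint law of $(X_{\rm r},y)$ is arbitrary.

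In Model L, put $\beta^*=\beta$ and $\mathcal V=\mathbb R^n$. In Model F, let $\beta^*$ be the least-squares coefficient of $y$ on $X_{\rm r}$, extended by zeros, and put $\mathcal V=\operatorname{col}(X_{\rm r})^\perp$. In both, let $s=\|y-X\beta^*\|$.

**Proposition 1.** *Under either model, the joint law of $(X^\top X,\beta^*,s,M_1,\dots,M_p)$ is unchanged when $y$ is replaced by $X\beta^*+s\,e/\|e\|$, where $e$ is standard Gaussian on $\mathcal V$ given $(X,\beta^*,s)$. Moreover, $M_j\overset d=-M_j$ for every $j\in\mathcal S_0$.*

The rotation argument behind this is classical; see [10, 16]. It does not reduce Model F to a Gaussian linear model, since the new noise has fixed length and lies in a subspace determined by the unknown support.

### 3.2 Low-Dimensional Group Gaussian Mirror

For $\kappa\ge1$, let $\mathcal D_\kappa$ be the event that

$$X^\top X\succeq (n/\kappa)I\qquad\text{and}\qquad X_j^\top X_j\preceq\kappa nI\quad(j=1,\dots,p).$$

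The largest eigenvalue of $X^\top X/n$ may diverge, so equicorrelated and factor designs are allowed.

**Theorem 1.** *There are $c,C>0$, depending only on $\kappa$ and $q$, with the following property. Suppose that $m\le c\log p$, and that either Model L holds, or Model F holds with $d_0\ge n/\kappa$. Then*

$$\mathbb E\big[\mathrm{FDP}\cdot\mathbf 1_{\mathcal D_\kappa}\big]\le q+C\Big(p^{-c}+\frac{\log p}{\sqrt\nu}\Big).$$

For a fixed design satisfying $\mathcal D_\kappa$ with $\nu/\log^2p\to\infty$, Model L gives the conclusion of [15] without either of its additional hypotheses. Model F removes the response model.

**Corollary 1.** *Let the rows of $X\in\mathbb R^{n\times pm}$ be independent $N(0,\Sigma)$, where $\Sigma\succeq I/\kappa$ and $\Sigma_{jj}\preceq\kappa I$ for all $j$, and let $pm\le(1-2\delta)n$ with $\delta>0$. Let $y$ have any conditional law given $X$, and put $\mathcal S_0=\{j:y\perp X_j\mid X_{-j}\}$. There are $c,C>0$, depending only on $(\kappa,\delta,q)$, such that for $m\le c\log p$,*

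$$\mathrm{FDR}\le q+Cp^{-c}$$

*in each of the following cases:*

*(a) $m|\mathcal S_0|\ge\delta n$, and GGM is run unchanged;*

*(b) $\mathcal S_0$ is arbitrary, and GGM is run after appending $\lceil\delta n\rceil$ independent standard Gaussian columns, which are not tested.*

No moment condition is placed on $y$, and each entry of $y$ may depend on all rows of the relevant features. The procedure also retains power.

**Proposition 2.** *Under the assumptions of Theorem 1, let $\mathcal T=\{j:\|\beta_j^*\|>C(s/\sqrt n)\sqrt{\log p/n}\}$ with $C=C(\kappa)$ large enough. Then*

$$\mathbb P\big(\mathcal D_\kappa,\ |\mathcal T|\ge1/q,\ \mathcal T\not\subseteq\widehat{\mathcal S}\big)\le Cp^{-9}.$$

The proof of Theorem 1 uses concentration when there are many discoveries, and exchanges $a_j$ with $b_j$ for one null group at a time when there are few. Adding the two bounds would give only $2q$. The main work is to show that such an exchange rarely moves the data from the second case to the first.

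### 3.3 The Critical Group Size

**Theorem 2.** *For all $\alpha,\epsilon>0$ there are $\kappa$ and covariance matrices $\Sigma_p$ with spectrum in $[1/\kappa,\kappa]$ such that the following holds. Let $m=\lceil\alpha\log p\rceil$ and $n=2pm$. Let the rows of $X$ be independent $N(0,\Sigma_p)$, and let $y\sim N(0,I_n)$ be independent of $X$. Then $\liminf_{p\to\infty}\mathrm{FDR}\ge1-\epsilon$.*

Both models are correct in this example. To state the resulting threshold, let $F_p(\kappa)$ be the supremum of the FDR over all $m\le m_p$, all Gaussian-row designs with $n=2pm$ and covariance spectrum in $[1/\kappa,\kappa]$, and all response laws for which at least half the groups are null. Corollary 1(a) with $\delta=1/4$ and Theorem 2 give

$$\limsup_{p\to\infty}F_p(\kappa)\le q\ \text{ for every }\kappa\qquad\Longleftrightarrow\qquad m_p=o(\log p).$$

### 3.4 High-Dimensional Group Gaussian Mirror

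When $pm>n$, we follow [7, 15] and split the rows into two fixed chunks. Any screener applied to the first chunk returns a set $\widehat{\mathcal A}$. We run GGM on the groups in $\widehat{\mathcal A}$, using the $n_2$ rows of the second chunk and $\lceil n_2/4\rceil$ untested standard Gaussian columns.

**Theorem 3.** *Suppose that Model F holds for the full design. Let $\mathcal E$ be the event that $\mathcal S_1\subseteq\widehat{\mathcal A}$, that $p_*\le|\widehat{\mathcal A}|\le n_2/(2m)$, and that the second-stage design satisfies $\mathcal D_\kappa$. If $m\le c\log p_*$, then*

$$\mathrm{FDR}\le q+Cp_*^{-c}+\mathbb P(\mathcal E^c),$$

*where $c,C>0$ depend only on $\kappa$ and $q$.*

The responses in the two chunks may be arbitrarily dependent, so no buffer between the chunks is needed.

## 4 Conclusion and Limitations

GGM controls the FDR asymptotically, uniformly over response laws, when the null features follow a Gaussian linear model. The guarantee extends exactly to groups of size $o(\log p)$.

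The exponent $c$ is small and has not been optimized, so the bound is not numerically informative at moderate $p$. Model F requires independent rows in $E$, which excludes null blocks made of overlapping lags; such designs are covered only under Model L. We do not claim that $d_0\ge n/\kappa$ is necessary. Power is guaranteed only for effects visible in the linear projection $\beta^*$. We make no claim about the neural procedure of [15].

## Appendix: Proofs of Theorems and Propositions

We use two published inequalities.

**(GH)** [6, Theorem 1]. If $Y_1,\dots,Y_p$ are jointly Gaussian vectors with covariance $\preceq\lambda\operatorname{diag}(\operatorname{Cov}Y_1,\dots,\operatorname{Cov}Y_p)$, then $\mathbb E\prod_kf_k(Y_k)\le\prod_k(\mathbb Ef_k(Y_k)^\lambda)^{1/\lambda}$ for all measurable $f_k\ge0$.

**(SV)** [9, Theorem II.13]. For $k\le r$, the singular values of an $r\times k$ standard Gaussian matrix all lie within $\sqrt k+x$ of $\sqrt r$, with probability at least $1-2e^{-x^2/2}$.

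### A.1 Proof of Proposition 1

In Model L the first claim is the polar decomposition of $\varepsilon$.

In Model F, condition on $(X_{\rm r},y)$. Let $O$ be an independent Haar orthogonal map that fixes $\operatorname{col}(X_{\rm r})$ pointwise. Then $OX\overset d=X$. By (1), the law of $(M_j)$ given the data depends only on the Gram matrix of $[X,y]$. The matrices $[OX,y]$ and $[X,O^\top y]$ have the same Gram matrix, and $O^\top y$ has the stated form.

For null $j$, put $Y_j=(I-P_{X_{-j}})X_jG_j^{-1}$, so that $a_j=G_j^{-1}Y_j^\top y$. The orthonormal frames $Y_j$ and $\widetilde Z_j$ lie in $\mathcal V$ and are orthogonal to each other and to $X\beta^*$. Exchanging the coordinates of $e$ along these frames preserves its law and its norm, and exchanges $a_j$ with $b_j$. This negates $M_j$. ∎

### A.2 Proof of Theorem 1

We may assume that $p$ is large and $m\le\log p$. Put $\ell=\sqrt{\log p}$ and $L=70\log p$. Constants $C$ depend only on $\kappa$ and $q$.

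#### Step 1: Reduction to a Gaussian array

Use the response of Proposition 1 and condition on $(X,\beta^*,s)$, with $X$ satisfying $\mathcal D_\kappa$. If $s=0$, all null statistics vanish, so assume $s>0$. Put $\bar A=\sqrt n\,\Omega X^\top e$.

We have $\operatorname{Cov}\bar A\preceq n\Omega\preceq\kappa I$. If $T$ indexes the columns of two tested groups, then $n\Omega_{TT}\succeq n(X_T^\top X_T)^{-1}\succeq I/(2\kappa)$. In Model L, $\operatorname{Cov}\bar A=n\Omega$.

In Model F, $\operatorname{Cov}\bar A$ is in general singular, but we claim that its two-group blocks are still bounded below. Put $\Omega_{\rm r}=(X_{\rm r}^\top X_{\rm r})^{-1}$. Since $X_{\rm r}^\top e=0$, the normal equations give

$$\bar A_{\rm r}=-(\Gamma+\Omega_{\rm r}X_{\rm r}^\top E\Sigma_0^{1/2})\bar A_0,\qquad \operatorname{Cov}\bar A_0=n\Omega_{00}\succeq n\|E\|^{-2}\Sigma_0^{-1}.$$

For a unit vector $x=(x_{\rm r},x_0)$ supported on a given pair of groups, it follows that

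$$\operatorname{Var}(x^\top\bar A)\ge n\|E\|^{-2}\big\|\Sigma_0^{-1/2}(x_0-\Gamma^\top x_{\rm r})-E^\top X_{\rm r}\Omega_{\rm r}x_{\rm r}\big\|^2 .$$

The first vector inside the norm ranges over a fixed subspace of dimension at most $2m$; project this subspace out. The vector $X_{\rm r}\Omega_{\rm r}x_{\rm r}$ ranges over a subspace of dimension at most $2m$ determined by $X_{\rm r}$. Its squared norm is $x_{\rm r}^\top\Omega_{\rm r}x_{\rm r}\ge\|x_{\rm r}\|^2/(2\kappa n)$.

We have $d_0\ge n/\kappa\ge pm/\kappa$. By (SV), outside a design event of probability $Cp^2e^{-n/C}$, we have $\|E\|\le3\sqrt n$, and for every pair the resulting compression of $E^\top$ has least singular value at least $\sqrt{d_0}/2$. Discard the exceptional event. Then

$$\operatorname{Var}(x^\top\bar A)\ge\frac{\|x_{\rm r}\|^2}{72\kappa^2},\qquad \operatorname{Var}(x^\top\bar A)^{1/2}\ge\frac{\|x_0\|}{\sqrt{2\kappa}}-\sqrt\kappa\,\|x_{\rm r}\|,$$

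the second by the triangle inequality. Together these prove the claim.

Multiplying the response by a positive number does not change the selection. Multiply it by $C\sqrt n\|e\|/s$. Split $e$ into its coordinates $g$ in $\mathcal V\cap\operatorname{col}(X)$ and its residual, of norm $\rho$. We obtain

$$a_k=A_k+(\rho^2+\|g\|^2)^{1/2}v_k,\qquad A_k=W_kg,\qquad b_k=\rho S_k^{1/2}\omega_k .$$

Here $g\sim N(0,I_{d'})$, $\rho^2\sim\chi^2_\nu$ and the $\omega_k$ are independent, while $v_k,W_k,S_k$ are fixed. For some $\lambda=\lambda(\kappa)\ge1$:

- $\operatorname{Cov}(A)\preceq\lambda I$, the stacked vector $(A_j,A_k)$ has covariance $\succeq I$ for $j\ne k$, and $I\preceq S_k\preceq\lambda I$;
- $v_j=0$ and $\operatorname{Cov}A_j=S_j$ for null $j$;
- $\nu+d'\ge p/\lambda$.

Put $\xi=\rho^2/\nu-1$ and $\eta=C_0(L|\xi|+L^2/\nu)$, with $C_0$ a large absolute constant. Then $\mathbb E\min(1,\eta)\le C\log p/\sqrt\nu$. From now on we condition on $\rho$ and assume $\eta\le1$. It suffices to prove

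$$\mathbb E\,\mathrm{FDP}\le e^{2\eta}q+u^{-1},\qquad u=p^{1/(1200\lambda^2)}. \tag{2}$$

Write $x\lesssim y$, or $x=\widetilde O(y)$, if $x\le C^m\ell^Cy$. We choose $c$ so small that, for $m\le c\log p$, each of the finitely many such factors below is at most $u^{1/2}$.

#### Step 2: Three estimates

*Gaussian comparison.* Let $\mathbb P_0$ be the law in which the $b_k$ are replaced by independent $N(0,S_k)$ vectors. The log-density of $\rho\omega_k$ relative to $N(0,I_m)$ is

$$\log\frac{\Gamma(\nu/2)}{\Gamma(\frac{\nu-m}2)(\nu/2)^{m/2}}-\frac m2\log(1+\xi)+\frac{\|x\|^2}2+\frac{\nu-m-2}2\log\Big(1-\frac{\|x\|^2}{\rho^2}\Big),$$

where $\Gamma(\cdot)$ is the gamma function. The first term is $O(m^2/\nu)$. Expanding the logarithms shows that the whole expression has absolute value at most $\eta$ on $\{\|x\|^2\le L\}$.

By Jensen's inequality, the even moments of $\sqrt\nu\|\omega_k\|$ are at most those of $\chi_m$. As $\rho^2\le3\nu/2$, we get $\mathbb Ee^{\|\rho\omega_k\|^2/6}\le2^{m/2}$. So the complement of this ball has probability at most $p^{-10}$ under both laws. For any event involving $g$ and at most two of the $b_k$,

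$$\mathbb P\le e^2\,\mathbb P_0+2p^{-10},\qquad \mathbb P_0\le e^2\,\mathbb P+2p^{-10}. \tag{3}$$

*Concentration.* Let $F=\sum_kf_k(A_k,b_k)$ with $|f_k|\le2$, and put $v=\sum_k\mathbb Ef_k^2$. Integrate out the $b_k$, then apply (GH) and Jensen's inequality. For $|\theta|\le1/(4\lambda)$ this gives

$$\mathbb Ee^{\theta(F-\mathbb EF)}\le\prod_k\big(\mathbb Ee^{\lambda\theta(f_k-\mathbb Ef_k)}\big)^{1/\lambda}\le e^{\lambda v\theta^2}.$$

Consequently

$$\operatorname{Var}F\le2\lambda v,\qquad \mathbb P\big(|F-\mathbb EF|>C(\ell\sqrt v+\ell^2)\big)\le p^{-10}. \tag{4}$$

*Boundary layers.* Put $\chi_t=q\mathbf 1\{\mathcal M\ge t\}-\mathbf 1\{\mathcal M\le-t\}$ and

$$\partial(t,r)=\{|N-t|\le r\}\ \cup\ \{N\ge t,\ |\|a\|-\|b\||\le r\}.$$

If $(a,b)\notin\partial(t,r)$ and $\|a'-a\|+|t'-t|\le r$, then $\chi_{t'}(a',b)=\chi_t(a,b)$.

Let $w=(a,b)$ be Gaussian, with any mean and with covariance between $I$ and $\lambda I$. We claim that for $t>0$ and $0<r\le1/\ell$,

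$$\mathbb P(w\in\partial(t,r))\le Cr\ell\,\mathbb P(N(w)\ge t)+Cp^{-10}. \tag{5}$$

For $1\le i\le\lceil1/(r\ell)\rceil$, apply $w\mapsto(1+3ir/N(w))w$ to the first part of $\partial(t,r)$, and $(a,b)\mapsto(a,(1+3ir/\|b\|)b)$ to the second part. These maps are injective off a null set, have Jacobian at least one, and move points by at most $C/\ell$.

The first map increases $N$ by $3ir$. The second increases $\|b\|$ by $3ir$, and does not decrease $N$ because $N$ is convex and even in $b$. So for each part the images are disjoint subsets of $\{N\ge t\}$. On the ball $\|w-\mathbb Ew\|\le C\ell$, which has probability at least $1-p^{-10}$, the maps lower the density by at most a constant factor. Summing over $i$ proves (5). By (3), it also holds for $w=(A_k+\text{constant},b_k)$ under $\mathbb P$.

#### Step 3: Swaps, scales and a typical event

Write $a_k=A_k+(1+\zeta)\mu_k$, where

$$\mu_k=(\rho^2+d')^{1/2}v_k,\qquad 1+\zeta=\Big(\frac{\rho^2+\|g\|^2}{\rho^2+d'}\Big)^{1/2}.$$

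With probability $1-Cp^{-9}$ the following holds.

**(U1)** $|\zeta|\le z_0:=C\ell/\sqrt p$, and every $A_k$ and $b_k$, standardized by $\operatorname{Cov}A_k$ and $S_k$ respectively, has squared norm at most $L$.

On (U1), all negative statistics have magnitude below $t^\circ=2\sqrt{\lambda L}$, so only thresholds $t\le t^\circ$ matter. A group with $\|\mu_k\|\ge6\sqrt{\lambda L}$ has $M_k\ge t^\circ$. Shrinking such a $\mu_k$ to norm $6\sqrt{\lambda L}$ therefore leaves the selection unchanged on (U1). We may thus assume $\|\mu_k\|\le C\ell$. Then $\|z\mu_k\|\le h_0:=C\ell^2/\sqrt p$ for $|z|\le z_0$.

For null $j$, write $g=g^0+W_j^\top S_j^{-1}A_j$, with $g^0$ independent of $A_j$. Let $\Psi_j$ exchange $A_j$ and $b_j$ while fixing $g^0$ and the other $b_k$. It negates $M_j$ and sends

$$A_k\mapsto A_k+B_{kj}(b_j-A_j),\qquad B_{kj}=\mathbb E[A_kA_j^\top]S_j^{-1}.$$

We have $\|B_{kj}\|\le\|\mathbb EA_kA_j^\top\|$. For every $j$, null or not,

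$$\textstyle\sum_k\|\mathbb EA_kA_j^\top\|^2\le m\lambda^2. \tag{6}$$

Let $\mathcal B_j$ be the $\Psi_j$-invariant event that $S_j^{-1/2}A_j$ and $S_j^{-1/2}b_j$ have squared norm at most $L$. The density bound of Step 2 gives, for $F\ge0$,

$$\mathbb E[F\circ\Psi_j;\mathcal B_j]\le e^{2\eta}\,\mathbb E[F;\mathcal B_j]. \tag{7}$$

On (U1), $\Psi_j$ changes $\|g\|^2$ by at most $L$, so

$$|\zeta\circ\Psi_j-\zeta|\le C\ell^2/p. \tag{8}$$

For nonrandom $z$, define

$$w_k(z)=(A_k+(1+z)\mu_k,\,b_k),\qquad D(t,z)=\sum_k\chi_t(w_k(z)),\qquad K(t)=\sum_k\mathbb P\big(N(w_k(0))\ge t\big).$$

Thus $D(t)=D(t,\zeta)$. The function $K$ decreases continuously from $p$ to $0$. Choose $0=t_0<t_1<\dots<t_{i_*}=t_*$ with $K(t_i)=K_i:=2^{-i}p$, stopping when $K_*:=K_{i_*}\in[u^{12},2u^{12})$. Put $I_i=(t_{i-1},t_i]$. Since $\|\mu_k\|\le C\ell$, we have $t_*\le C\ell$.

The *grid* consists of the pairs $(t,z)$ with $t$ in a fixed $1/p$-net of some $I_i$ and $z$ in a fixed $1/p$-net of $[-z_0,z_0]$. It can be chosen with at most $p^2$ points. Let $V^\pm(t)$ count the null groups with $\pm M_j\ge t$, and put $\epsilon_0=q/300$. Let $\mathcal U$ be the event that (U1) and the following hold.

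**(U2)** $R^+(t_i)+R^-(t_i)\ge K_i/2$ for $1\le i\le i_*$.

**(U3)** At each grid point, $\#\{k:w_k(z)\in\partial(t,\ell^4/p)\}\lesssim1$.

**(U4)** $V^+(t)\le e^{2\eta}V^-(t)+\widetilde O(1+\sqrt{V^-(t)})$ for all $t\in(0,t_*]$.

**(U5)** At most $qp/40$ groups have $\|a_k\|\le\epsilon_0\sqrt m$.

Then $\mathbb P(\mathcal U^c)\le Cp^{-8}$, by the following applications of (4).

- For (U2), count the $k$ with $N(w_k(0))>t_i+h_0$. By (5), the mean is $(1-o(1))K_i$.
- For (U3), the mean is at most $C\ell^5$, by (5).
- For (U4), (7) gives $\mathbb EV^+(t)\le e^{2\eta}\mathbb EV^-(t)+1$. Apply (4) to both counts on the grid, and use (U3) between grid points.
- For (U5), bounding the Gaussian density gives $\mathbb P(\|A_k+\mu_k\|\le2\epsilon_0\sqrt m)\le(2\sqrt e\,\epsilon_0)^m\le q/80$.

The last estimate also shows that $t_1\ge2\epsilon_0\sqrt m$.

#### Step 4: Many discoveries

Let $\mathcal F$ be the event that no $t\le t_*$ passes. On $\mathcal F^c\cap\mathcal U$, the selected set is $\{j:M_j\ge t\}$ for some passing $t\le t_*$. Then $V^-(t)\le R^-(t)\le qR^+(t)$, and (U2) gives $R^+(t)\ge K_*/4$. By (U4),

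$$\mathbb E[\mathrm{FDP};\mathcal F^c]\le e^{2\eta}q\,\mathbb P(\mathcal F^c)+\widetilde O(u^{-6}). \tag{9}$$

#### Step 5: When $\mathcal F$ holds, it usually holds with a margin

Let $\mathcal F^\circ$ be the event that $\max_{I_i}D\le-u^{-2}\sqrt{K_i}$ for every $i$. We show

$$\mathbb P(\mathcal F\setminus\mathcal F^\circ)\lesssim u^{-2}, \tag{10}$$

using Erdős's antichain argument [11] with a Bernoulli decomposition as in [1].

Fix $i$ and condition on a value of $g$ satisfying (U5). The $M_k$ are now independent. Put

$$\alpha_k=\mathbb P(M_k\le-t_i\mid g),\qquad \alpha_k'=\mathbb P(M_k\ge-t_{i-1}\mid g),\qquad \theta_k=\min(\alpha_k,\alpha_k').$$

On $\mathcal F\cap\mathcal U$, the inequality $D(t_i)<1$ and (U2) force $R^-(t_i)\ge qK_i/5$. If $\sum_k\alpha_k\le qK_i/10$, this has conditional probability at most $C/K_i$, by Chebyshev's inequality. So assume $\sum_k\alpha_k>qK_i/10$.

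The event $\|b_k\|\le\epsilon_0\sqrt m$ has probability at least $C^{-m}$, by the density bound of Step 2. It implies $M_k\ge-t_1$. It also implies $M_k\ge0$ when $\|a_k\|>\epsilon_0\sqrt m$. Hence $\alpha'_k\ge C^{-m}$ for all $k$ if $i\ge2$, and for all but $qp/40$ indices if $i=1$. In both cases $\sum_k\theta_k\ge C^{-m}qK_i/20$.

Generate the $b_k$ as follows. Independently put each $k$ in a set $J$ with probability $2\theta_k$. For $k\in J$, draw one candidate conditioned on $M_k\le-t_i$ and one conditioned on $M_k\ge-t_{i-1}$, and choose between them with a fair coin. For $k\notin J$, draw from the remaining part of the law of $b_k$.

Condition on everything except the coins. Switching a coin from the second candidate to the first lowers $D(t)$ by at least one for every $t\in I_i$. So the coin outcomes that place $\max_{I_i}D$ in a given half-open unit interval form an antichain. By Sperner's theorem their probability is at most $(1+|J|)^{-1/2}$. Moreover,

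$$\mathbb E(1+|J|)^{-1}=\int_0^1\mathbb Ex^{|J|}\,dx\le\int_0^1e^{-(1-x)\mathbb E|J|}\,dx\le\frac1{\mathbb E|J|}\lesssim\frac1{K_i}.$$

Thus $\max_{I_i}D\in(-u^{-2}\sqrt{K_i},1)$ has conditional probability $\widetilde O(u^{-2})$. Summing over the $O(\log p)$ values of $i$ proves (10).

#### Step 6: A swap does not use up the margin

We show that for all null $j$ outside a nonrandom set $\mathcal X$ with $|\mathcal X|\lesssim u^{12}$,

$$\mathbb P\big(\mathcal F^\circ\cap\mathcal U\cap\Psi_j^{-1}(\mathcal F^c)\big)\le Cp^{-8}. \tag{11}$$

Fix a null $j$ and a grid point $(t,z)$ with $t\in I_i$. Condition on $(A_j,b_j)$ satisfying $\mathcal B_j$, and put

$$\Delta=\sum_{k\ne j}\big[\chi_t(w_k(z))-\chi_t(w_k(z))\circ\Psi_j\big].$$

*Fluctuation of $\Delta$.* The $k$th term is a function of $b_k$ and $A_k^0=A_k-B_{kj}A_j$. The vectors $A_k^0$, $k\ne j$, are independent of $(A_j,b_j)$. Their joint covariance is $\preceq\lambda I$, and each has covariance $\succeq I$, being a Schur complement of a two-group block. Hence (4) applies conditionally.

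By (6), only $\widetilde O(1)$ indices have $\|B_{kj}\|>\ell^{-3}$. For the others, let $\tilde A_j$ be an independent copy of $A_j$ and put

$$\tilde w_k=(A_k^0+B_{kj}\tilde A_j+(1+z)\mu_k,\ b_k).$$

This vector has the unconditional law of $w_k(z)$. Except with probability $p^{-10}$, its first component is within $C\ell\|B_{kj}\|$ of that of $w_k(z)$, both before and after the swap. By (5), the $k$th term is nonzero with probability at most

$$C\ell^2\|B_{kj}\|\,\mathbb P\big(N(w_k(z))\ge t\big)+Cp^{-10}.$$

Also $\sum_k\mathbb P(N(w_k(z))\ge t)\le CK_i$, by (5) with $r=h_0$. Cauchy–Schwarz and (6) now give $v\lesssim\sqrt{K_i}$ in (4). So, except with probability $p^{-10}$, $\Delta$ is within $\widetilde O(K_i^{1/4})$ of its conditional mean. Note that $K_i^{1/4}\le u^{-3}\sqrt{K_i}$.

*Mean of $\Delta$.* The conditional mean is $\Lambda(A_j)-\Lambda(b_j)$, where

$$\Lambda(x)=\sum_{k\ne j}\mathbb E\,\chi_t\big(A_k^0+B_{kj}x+(1+z)\mu_k,\ b_k\big).$$

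Smoothing a function bounded by one with a Gaussian of covariance $\succeq I$ gives a Hessian of norm at most $2$. So $\|\nabla^2\Lambda\|\le2m\lambda^2$, by (6). Gaussian integration by parts gives

$$\mathbb E\nabla\Lambda(A_j)=S_j^{-1}\gamma_j(t,z),\qquad \gamma_j(t,z):=\mathbb E[A_jD(t,z)],$$

where these expectations are unconditional. The $j$th term of $D$ contributes nothing because it is even in $A_j$. Therefore $|\Lambda(A_j)-\Lambda(b_j)|\lesssim1+\|\gamma_j(t,z)\|$ on $\mathcal B_j$.

For any square-integrable $F$, the bound $\operatorname{Cov}A\preceq\lambda I$ gives

$$\textstyle\sum_j\|\mathbb E[A_jF]\|^2\le\lambda\operatorname{Var}F. \tag{12}$$

In each $I_i$ choose $O(u^6)$ points $t'$ such that every $t\in I_i$ has $|K(t)-K(t')|\le u^{-6}K_i$ for one of them. For this $t'$, (4) and (5) give

$$\operatorname{Var}\big(D(t,z)-D(t',0)\big)\lesssim(h_0+u^{-6})K_i\lesssim u^{-6}K_i .$$

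By (12), $\|\gamma_j(t,z)-\gamma_j(t',0)\|\lesssim u^{-3}\sqrt{K_i}$.

Let $\mathcal X$ consist of the null $j$ with $\|\gamma_j(t',0)\|>u^{-3}\sqrt{K_i}$ for some $i$ and some chosen $t'\in I_i$. Since $\operatorname{Var}D(t',0)\le CK_i$, (12) shows that each $t'$ contributes $O(u^6)$ indices. Thus $|\mathcal X|\lesssim u^{12}$.

*Proof of (11).* Let $j\notin\mathcal X$. Outside an event of probability $p^{-8}$, on $\mathcal B_j$ we have $|\Delta|\lesssim u^{-3}\sqrt{K_i}$ at all grid points. By (7), we may also assume that the swapped configuration lies in $\mathcal U$, at a further cost of $Cp^{-8}$.

For $t\in I_i$, take a grid point with first coordinate in $I_i$ and both coordinates within $1/p$ of $(t,\zeta)$. By (U3) and (8), $D(t)$ differs by $\widetilde O(1)$ from its value at that grid point, both before and after the swap. So on $\mathcal F^\circ\cap\mathcal U$,

$$D(t)\circ\Psi_j\le-u^{-2}\sqrt{K_i}+\widetilde O(u^{-3}\sqrt{K_i})<1 .$$

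This proves (11).

#### Step 7: Above $t_*$, a swap only flips one sign

Put $N_k=N(w_k(0))$, $H=\{k:N_k\ge t_*\}$, $\pi_k=\mathbb P(k\in H)$, and $M_k^*=\mathcal M(w_k(0))\mathbf 1\{k\in H\}$.

One coordinate of $A_k+\mu_k$ already gives $\pi_k\ge1-\Phi(t_*)$, where $\Phi$ is the standard normal distribution function. Since $\sum_k\pi_k=K_*\le p^{1/4}$, it follows that $t_*^2\ge\log p$. By (3) and a chi-square tail bound,

$$\pi_j\lesssim p^{-1/(4\lambda)}\quad(j\in\mathcal S_0),\qquad\text{so}\qquad\sum_{j\in\mathcal X}\pi_j\lesssim u^{-2}. \tag{13}$$

Let $h=u^{-26}$, which exceeds $h_0$. Let $\mathcal G$ be the event that no $w_k(0)$ lies in $\partial(t_*,h)$, and that $|N_k-N_l|>2h$ for all distinct $k,l\in H$. Under $\mathbb P_0$, apply (5) to $w_l(0)$ given $w_k(0)$, with $t=N_k$ and $r=2h$. Transferring by (3) and using (4) gives

$$\mathbb P(\mathcal G^c)\lesssim hK_*+h\,\mathbb E|H|^2+p^{-8}\lesssim hK_*^2\lesssim u^{-2}. \tag{14}$$

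Call distinct $j,k$ *neighbours*, written $k\sim j$, if $\|\mathbb EA_kA_j^\top\|>u^{-27}$. By (6), each group has $\widetilde O(u^{54})$ neighbours.

Let $U$ be the $\mathbb P_0$-covariance of $(w_j(0),w_k(0))$, and let $U_0$ be its block diagonal part. The matrix $2U_0-U$ is the covariance of $(w_j(0),-w_k(0))$, so $2U_0-U\succeq I\succeq U_0/\lambda$. Thus (GH) applies with exponent $2-1/\lambda$, and

$$\mathbb P_0(j,k\in H)\le\big(\mathbb P_0(j\in H)\,\mathbb P_0(k\in H)\big)^{1/2+1/(4\lambda)}.$$

For null $j$, (3) and (13) then give $\mathbb P(j,k\in H)\lesssim u^{-75}(\pi_j+\pi_k)+p^{-10}$. Hence

$$\sum_{j\in\mathcal S_0}\sum_{k\sim j}\mathbb P(j,k\in H)\lesssim u^{-75+54+12}=u^{-9}. \tag{15}$$

By (7), the same bound holds for the events $\mathcal B_j\cap\Psi_j^{-1}\{j,k\in H\}$.

Suppose now that $\mathcal G\cap\mathcal B_j$ holds, that $j\in H$, and that no neighbour of $j$ is in $H$ before or after the swap. The swap preserves $N_j$ and moves each non-neighbour's $A_k$, $k\ne j$, by at most $C\ell u^{-27}\le h$. It therefore preserves $H$, the order of the magnitudes in $H$, and all their signs except that of $j$, which it reverses.

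#### Step 8: Few discoveries

For $x\in\mathbb R^p$, let $f_j(x)$ be the reciprocal of the number of selections if the threshold rule applied to $x$ selects $j$, and zero otherwise. Let $f_j^-(x)$ be $f_j$ evaluated after negating $x_j$. Then

$$\textstyle\sum_jf_j^-(x)\le q. \tag{16}$$

This is a form of the leave-one-out argument of [3]. To prove it, let $\tau$ be the least nonzero $|x_k|$ with $D(\tau)+q\ge0$, where the counts are computed from $x$. If $x_j<0$, negating it raises $D(t)$ by $1+q$ for all $t\le|x_j|$. So $f_j^-(x)>0$ implies that $\tau$ exists, that $x_j\le-\tau$, and that $f_j^-(x)=1/(R^+(\tau)+1)$. There are at most $R^-(\tau)\le q(R^+(\tau)+1)$ such $j$.

On $\mathcal F\cap\mathcal U\cap\mathcal G$, only thresholds above $t_*$ pass. Since $h_0\le h$, the statistics of magnitude above $t_*$ have the same indices, signs and order as the nonzero entries of $M^*$. Hence $\mathrm{FDP}=\sum_{j\in\mathcal S_0}f_j(M^*)$ on this event. Note also that $f_j(M^*)\le\mathbf 1\{j\in H\}$. We obtain

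$$\begin{aligned}
\mathbb E[\mathrm{FDP};\mathcal F]
&\le\sum_{j\in\mathcal S_0\setminus\mathcal X}\mathbb E\big[f_j(M^*);\ \mathcal F^\circ\cap\mathcal U\cap\mathcal G\big]+\widetilde O(u^{-2})\\
&\le\sum_{j\in\mathcal S_0}\mathbb E\big[(f_j^-(M^*)\mathbf 1_{\mathcal F})\circ\Psi_j;\ \mathcal B_j\big]+\widetilde O(u^{-2})\\
&\le e^{2\eta}q\,\mathbb P(\mathcal F)+\widetilde O(u^{-2}).
\end{aligned}$$

The first line uses (10), (13) and (14). The second uses (11), (15) and the last paragraph of Step 7. The third uses (7) and (16). Adding (9) proves (2), and hence the theorem. ∎

### A.3 Proof of Corollary 1

For bounded measurable $\varphi$ and each $j\in\mathcal S_0$, the function $\mathbb E[\varphi(y)\mid X]$ agrees almost everywhere with a function of $X_{-j}$. Since $X$ has a positive density, Fubini's theorem shows that it agrees almost everywhere with a function of $X_{\mathcal S_1}$. Thus $y\perp X_{\mathcal S_0}\mid X_{\mathcal S_1}$, and Gaussian regression of $X_{\mathcal S_0}$ on $X_{\mathcal S_1}$ gives Model F. In case (b), the added columns join $X_0$.

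In both cases $d_0\ge\delta n$ and $\nu\ge\delta n-1\ge\delta p-1$. By (SV), $\mathcal D_{\kappa'}$ holds with probability at least $1-Cpe^{-n/C}$ for some $\kappa'=\kappa'(\kappa,\delta)\ge1/\delta$. Apply Theorem 1 with $\kappa'$. ∎

### A.4 Proof of Proposition 2

Use the response of Proposition 1. On $\mathcal D_\kappa$, each of $a_k-\beta_k^*$ and $b_k$ is $s/\|e\|$ times a centered Gaussian vector with covariance $\preceq\kappa I/n$. Also $\dim\mathcal V\ge n/\kappa$. So with probability $1-Cp^{-9}$, all these vectors have norm at most $r=C's\sqrt{\log p}/n$.

Take $C\ge3C'$. Negative statistics then have magnitude at most $\sqrt2r$, while $M_j>2r$ for $j\in\mathcal T$. If $|\mathcal T|\ge1/q$, the threshold $\min_{j\in\mathcal T}M_j$ passes. ∎

### A.5 Proof of Theorem 2

As in several examples of [18], the failure comes from a block of null signs that turn positive together. Here large groups allow finitely many such blocks to outrank all other statistics.

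Fix an integer $J$ and class sizes $k_i\ge(4/q)(1+k_1+\dots+k_{i-1})$ for $i\le J$. Let $\sigma_i=2^{J-i}\sigma$, with $\sigma$ chosen below. Define a block diagonal $p\times p$ matrix $\Theta^\circ$ as follows. Class $i$ has $k_i$ indices, diagonal entries $\sigma_i^2$ and off-diagonal entries $\sigma_i^2/\sqrt2$. The remaining block is the identity. Set $\Sigma_p^{-1}=\Theta:=\Theta^\circ\otimes I_m$. Its spectrum lies in a fixed compact subset of $(0,\infty)$.

For any set $T$ of columns, $\Omega_{TT}^{-1}$ is Wishart with $\nu+|T|$ degrees of freedom and scale $\Theta_{TT}^{-1}$, where $\nu=pm$. By (SV), $\|\nu\Omega_{TT}-\Theta_{TT}\|=O_P(p^{-1/2})$ when $T$ is the union of the classes, and also uniformly over single groups.

Given $X$, each $(a_j,b_j)$ is centered Gaussian with covariance $\operatorname{diag}(\Omega_{jj},\Omega_{jj})$. So, with probability tending to one, every group outside the classes satisfies

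$$\sqrt\nu\,|M_j|\le C_1\sqrt{m+\log p}\le C_1\sqrt{(1+1/\alpha)m},$$

with $C_1$ absolute. Take $\sigma=2C_1\sqrt{1+1/\alpha}$.

Now let $T$ be the union of the classes. Write each $\omega_j$ in (1) using a normalized Gaussian vector. Since $m=o(p)$, this couples $\sqrt\nu\,a_T$ and the corresponding $\sqrt\nu\,b_j$, up to errors of norm $o_P(1)$, to independent vectors $\tilde a_T\sim N(0,\Theta_{TT})$ and $\tilde b_j\sim N(0,\Theta_{jj})$.

By the law of large numbers and the bounds on $N$, with probability tending to one we have $\sqrt\nu|M_j|/(\sigma_i\sqrt m)\in[0.9,1.5]$ for every $j$ in class $i$. The magnitudes are therefore ordered by class, and all classes rank above the remaining groups.

The $m$ coordinates of the coupled vectors are independent and identically distributed. By the multivariate central limit theorem, jointly over all $j$ in the classes,

$$\frac{\nu(\|a_j\|^2-\|b_j\|^2)}{\sigma_i^2\sqrt m}\ \Longrightarrow\ F_i+\sqrt3\,e_j ,$$

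where $i$ is the class of $j$ and all $F_i,e_j$ are independent standard normals.

Let $c_q=\mathbb P(\Phi(-F_1/\sqrt3)\le q/16)>0$. By Markov's inequality given $F_i$, in the limit class $i$ has at most $qk_i/8$ negative signs with probability at least $c_q/2$, independently across classes. When this happens, the smallest magnitude $t$ in class $i$ passes, because

$$1+R^-(t)\le qk_i/4+qk_i/8\le q\cdot 7k_i/8\le qR^+(t).$$

Every group is null, so $\liminf\mathrm{FDR}\ge1-(1-c_q/2)^J$. Choose $J$ large. ∎

### A.6 Proof of Theorem 3

Condition on the first chunk and on any randomness in the screener. This fixes $\widehat{\mathcal A}$. The second-chunk rows of $E$ remain standard Gaussian and independent of $(X_{\rm r},y)$.

If $\mathcal S_1\subseteq\widehat{\mathcal A}$, the second-stage data therefore satisfy Model F with $d_0\ge n_2/4$. If also $p_*\le|\widehat{\mathcal A}|\le n_2/(2m)$, then $\nu\ge n_2/4-1\ge m|\widehat{\mathcal A}|/2-1$. Apply Theorem 1 with $|\widehat{\mathcal A}|$ groups and constant $\max(\kappa,4)$, and average over the first chunk. This gives $\mathbb E[\mathrm{FDP};\mathcal E]\le q+Cp_*^{-c}$. On $\mathcal E^c$, use $\mathrm{FDP}\le1$. ∎
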